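# Latent Sentiment Detection by a Soft Vote: A Short Proof of the Partition Function Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prabhu, Negi and Rodrigues bounded the error probability of optimal latent sentiment detection in an Ising network by a ratio of partition functions. We prove their bound in two steps. First, the optimal detector does at least as well as a randomized vote that ignores the network. Second, averaging over the observation noise shifts the Ising field. The proof needs no Gallager-type bound and no optimization. It also improves the bound on the average error probability by a factor of two, which is the best possible constant.

## I. Introduction

Posts in an online social network are noisy evidence of a sentiment shared by its members. The evidence is also correlated, because neighbors tend to agree. Prabhu, Negi and Rodrigues [1] model the shared sentiment as the sign of an Ising field, and the noise as a binary symmetric channel. Their main theorem bounds the error probability of the maximum a posteriori (MAP) detector, on any graph, in terms of two partition functions. Their proof, modeled on Gallager [2], raises the likelihood ratio to an observation-dependent power and then relaxes the result several times. This prompts two questions.

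1. Can the bound be proved without manipulating the likelihood ratio?
2. What does its free parameter represent?

One construction answers both. We compare the MAP detector with a *soft vote*, a coin biased by the tally of the observations. The free parameter is the weight given to each observation.

The tools are familiar. Randomized decoders were used to shorten coding proofs by Yassaee, Aref and Gohari [3], and the soft vote is a mismatched likelihood decoder in the sense of [4], [5]. The inequality it yields, between Bayes error and exponential loss, is also implicit in the analysis of boosting [6]. Summing out a spin to shift its neighbor's field is a classical Ising transformation [7], and the same identity is used in [1].

Voting detectors have also been studied in this setting. Tong and Negi [8], [9] apply Hoeffding's inequality to deterministic votes for a different target, the majority or supermajority of the expressed sentiments. We recall that the conference version [10] of [1] considers a simple suboptimal detector, although we could not consult its proof. We therefore claim no novelty for the idea of voting. Our contribution is the short derivation below and the sharp constant. The proof relies on no cited result.

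Section II fixes the model. Section III states the bound and its consequences, Section IV compares proofs, and Section V concludes. The complete proof is in the Appendix.

## II. Latent Sentiment Detection Problem

### A. Model

Let $A$ be the adjacency matrix of a graph on $n$ nodes, and let $\mathbf 1$ be the all-ones vector. The latent sentiment $t$ is uniform on $\{-1,+1\}$. The expressed sentiments $\mathbf x$ and the observations $\mathbf y$ lie in $\{-1,+1\}^n$. The joint distribution is $\frac12\,p(\mathbf x|t)\,p(\mathbf y|\mathbf x)$, with

$$
p(\mathbf x|t)=\frac{\exp\{\theta\,\mathbf x^TA\mathbf x+\gamma t\,\mathbf 1^T\mathbf x\}}{Z(\theta,\gamma)},
\qquad
p(\mathbf y|\mathbf x)=\prod_{i=1}^n\frac{e^{\varepsilon x_iy_i}}{2\cosh\varepsilon},
\tag{1}
$$

where

$$
Z(\theta,h)=\sum_{\mathbf x}\exp\{\theta\,\mathbf x^TA\mathbf x-h\,\mathbf 1^T\mathbf x\}.
$$

The substitution $\mathbf x\to-\mathbf x$ shows that $Z(\theta,\gamma)$ is the correct normalizer for both values of $t$. Thus the joint distribution is unchanged when $t$, $\mathbf x$ and $\mathbf y$ are all negated. We allow arbitrary real $\theta,\gamma,\varepsilon$, which includes the ferromagnetic case $\theta\ge0$ of [1].

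### B. MAP sentiment detector

Let $l(\mathbf y)=p(\mathbf y|t=+1)/p(\mathbf y|t=-1)$. The MAP detector outputs $\hat t=+1$ if $l(\mathbf y)\ge1$, and $\hat t=-1$ otherwise. Its error probability is

$$
P_e=P(\hat t\ne t)=\tfrac12\left(P_{e|t=-1}+P_{e|t=+1}\right).
$$

In [1], $P_e$ is identified with $P_{e|t=-1}$. The two differ when ties $l(\mathbf y)=1$ can occur. We bound $2P_e$, which dominates both.

## III. Soft-Vote Analysis of Sentiment Detection

### A. $P_e$ upper bound

For real $b$, define

$$
\beta=\gamma+\frac12\log\frac{\cosh(b-\varepsilon)}{\cosh(b+\varepsilon)},
\qquad
B(b)=\left(\frac{\cosh2b+\cosh2\varepsilon}{2}\right)^{n/2}\frac{Z(\theta,\beta)}{Z(\theta,\gamma)\cosh^n\varepsilon}.
\tag{2}
$$

The bound in Theorem 1 of [1] is $P_{e,UB}=\min_bB(b)$. The following statement contains that theorem, under either meaning of $P_e$.

**Theorem 1.** *For every graph and all real $\theta,\gamma,\varepsilon$, the MAP detector satisfies*

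$$
P_{e|t=-1}+P_{e|t=+1}=2P_e\le B(b)\qquad\text{for every real } b.
$$

*Proof:* See the Appendix.

The factor 2 cannot be increased. When $\gamma=0$, the observations are independent of $t$, so $2P_e=1=B(0)$.

### B. Error exponent

For any sequence of graphs, taking logarithms in Theorem 1 gives the exponent bound used in [1]:

$$
\liminf_{n\to\infty}\frac{-\log P_e}{n}\ \ge\ \liminf_{n\to\infty}\frac{-\log P_{e,UB}}{n}.
$$

The proof shows that the soft vote, with the minimizing $b$, already attains this guarantee. That detector uses only the tally $\mathbf 1^T\mathbf y$. Hence the dependence of the bound on topology reflects how the network shapes the distribution of the tally. To meet the bound, a detector need not know which user produced which observation.

## IV. Comparison of Different Proofs

The proof in [1] has five stages:

1. It bounds the error indicator by $l(\mathbf y)^{s(\mathbf y)}$, for a function $0\le s(\mathbf y)\le1$.
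2. It rewrites both likelihoods as expectations and optimizes over that function.
3. It replaces a geometric mean by a weighted arithmetic mean.
4. It substitutes $s(\mathbf y)=-\mathbf b^T\mathbf y$ and exchanges a sum with a minimum over vectors $\mathbf b$.
5. It restricts to $\mathbf b=b\mathbf 1$ and evaluates the expectation.

Stage 4 needs extra justification, since a nonzero linear function of $\mathbf y$ takes negative values and so leaves $[0,1]$.

Here the single line (3) replaces stages 1 to 4. The weights that appear in stage 3 can be read as the decision probabilities of a detector. Starting from that detector removes the fractional powers, the optimization over functions and the restriction on $s$. The remaining evaluation is essentially stage 5, carried out at one node.

Another natural route is to compare with a deterministic vote and apply the Chernoff bound, which gives $P_e\le P(tb\,\mathbf 1^T\mathbf y\le0)\le B(b)$. This loses the factor 2. It also needs a further argument to cover $P(l(\mathbf y)\ge1\mid t=-1)$, the error probability specified in [1], because MAP optimality controls only the average error. The soft vote needs no tail bound and no treatment of ties.

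## V. Conclusion

The partition function bound of [1] is an exponential moment of the vote tally. Comparison with one randomized vote proves it on every graph, for couplings of either sign, and with the best constant.

## Appendix

Fix a real $b$ and put $s=b\,\mathbf 1^T\mathbf y$.

*Step 1: the soft vote.* Consider the detector that outputs $\pm1$ with probability $e^{\pm s}/(e^s+e^{-s})$. Given $\mathbf y$, its error probability is a weighted average of the two posterior probabilities $p(t=\pm1|\mathbf y)$. The error probability of the MAP detector is the smaller of the two. The soft vote errs when it outputs $-t$, and $e^s+e^{-s}\ge2$, so

$$
P_e\ \le\ E\!\left[\frac{e^{-ts}}{e^s+e^{-s}}\right]\ \le\ \frac12E\!\left[e^{-ts}\right]\ =\ \frac12E\!\left[e^{s}\mid t=-1\right].
\tag{3}
$$

The equality holds because negating $(t,\mathbf x,\mathbf y)$ preserves both the joint distribution and $ts$.

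*Step 2: the field shift.* Let

$$
K=\sqrt{\cosh(b+\varepsilon)\cosh(b-\varepsilon)}=\sqrt{\frac{\cosh2b+\cosh2\varepsilon}{2}}.
$$

The definition of $\beta$ in (2) says that $\cosh(b\pm\varepsilon)=Ke^{\pm(\gamma-\beta)}$. Therefore, by (1),

$$
E\!\left[e^{by_i}\mid t,\mathbf x\right]=\frac{\cosh(b+\varepsilon x_i)}{\cosh\varepsilon}=\frac{K}{\cosh\varepsilon}\,e^{(\gamma-\beta)x_i}.
$$

The $y_i$ are independent given $(t,\mathbf x)$. Multiplying over $i$ and averaging over $\mathbf x$ gives

$$
E\!\left[e^{s}\mid t=-1\right]
=\frac{K^n}{\cosh^n\varepsilon}\sum_{\mathbf x}\frac{e^{\theta\mathbf x^TA\mathbf x-\gamma\mathbf 1^T\mathbf x}}{Z(\theta,\gamma)}\,e^{(\gamma-\beta)\mathbf 1^T\mathbf x}
=\frac{K^n\,Z(\theta,\beta)}{Z(\theta,\gamma)\cosh^n\varepsilon}
=B(b).
$$

Together with (3), this gives $2P_e\le B(b)$. $\blacksquare$

## References

[1] V. U. Prabhu, R. Negi and M. Rodrigues, "Latent sentiment detection in online social networks: A communications-oriented view," arXiv:1401.2113, 2014.

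[2] R. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, no. 1, pp. 3–18, 1965.

[3] M. H. Yassaee, M. R. Aref and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," in *Proc. IEEE ISIT*, 2013.

[4] J. Scarlett, A. Martinez and A. Guillén i Fàbregas, "The likelihood decoder: Error exponents and mismatch," in *Proc. IEEE ISIT*, 2015.

[5] N. Merhav, "The generalized stochastic likelihood decoder: Random coding and expurgated bounds," arXiv:1512.01780, 2015.

[6] J. Friedman, T. Hastie and R. Tibshirani, "Additive logistic regression: A statistical view of boosting," *Ann. Statist.*, vol. 28, no. 2, pp. 337–407, 2000.

[7] M. E. Fisher, "Transformations of Ising models," *Phys. Rev.*, vol. 113, pp. 969–981, 1959.

[8] T. Tong and R. Negi, "Asymptotic performance analysis of majority sentiment detection in online social networks," arXiv:1611.04654, 2016.

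[9] T. Tong and R. Negi, "Supermajority sentiment detection with external influence in large social networks," arXiv:1710.02882, 2017.

[10] R. Negi, V. U. Prabhu and M. Rodrigues, "Latent sentiment detection in online social networks: A communications-oriented view," in *Proc. IEEE ICC*, 2014, pp. 3758–3763.
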